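# Random Thresholds for Submodular Maximization in MapReduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MapReduce algorithm of Liu and Vondrák for cardinality constrained submodular maximization uses $t$ thresholds and falls $\Theta(1/t)$ short of the ratio $1-1/e$. They show that no other choice of thresholds does better. We ask what happens when the thresholds are random. We give a simple algorithm that filters the input $t$ times, at random thresholds, and falls only $O(1/t^2)$ short. We also prove that this rate is optimal, even with adaptively chosen thresholds and arbitrarily many rounds. The algorithm has two ingredients: randomness, and exact greedy selection on the central machine. We show that every algorithm lacking either one loses $\Omega(1/t)$.

## 1 Introduction

Consider a function $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ and $|V|=n$, and write $f_S(a)=f(S\cup\{a\})-f(S)$ for the *marginal* of $a$. We assume that $f$ is *monotone submodular*: marginals are nonnegative and do not increase as $S$ grows. The goal is to approximate
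$$OPT=\max_{|S|\le k}f(S).$$
The greedy algorithm achieves the ratio $1-1/e$ [11], which is the best possible with polynomially many evaluations of $f$ [10]. We call the amount by which a ratio falls below $1-1/e$ its *loss*.

On large inputs, one usually replaces the search for the largest marginal by tests against a decreasing sequence of thresholds. This is done in sequential [1, 7], streaming [9, 12] and distributed [6, 8] algorithms. Each threshold costs a scan of the data. Liu and Vondrák [8] obtain the ratio $1-(\frac t{t+1})^t$ from $t$ thresholds in MapReduce, a loss of about $1/(2et)$. The same ratio appears for streaming in [12].

Liu and Vondrák also prove that their thresholds are optimal. Their proof concerns one algorithm, and it builds the hard instance from the thresholds, placing element values exactly on them. It does not cover thresholds that are drawn at random or chosen in response to the data.

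**Our contribution.** We determine the order of the best loss achievable with $t$ thresholds. It depends on how the thresholds are chosen, and on whether a central machine may evaluate $f$ on the elements it receives.

| | threshold tests only | with a central machine |
|---|---|---|
| fixed thresholds | $(\frac t{t+1})^t-\frac1e$ | $(\frac t{t+1})^t-\frac1e$ |
| random or adaptive thresholds | $\Theta(1/t)$ | $\Theta(1/t^2)$ |

The algorithm of [8] attains three of the entries. For the fourth, we give an algorithm with loss at most $0.78/(t(t-1))$ and memory $O(\sqrt{nk})$, in which the worker machines test each element at most $t$ times (Theorem 1). For a loss of $0.001$ it needs 29 thresholds, where fixed thresholds need 184. The lower bounds (Theorems 8, 9 and 10) allow exponentially many adaptive queries and place no limit on rounds. As a by-product, $O(1/\sqrt\epsilon)$ rounds suffice for loss $\epsilon$, so the $\Theta(1/\epsilon)$ rounds asked about in [8] are not necessary.

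The algorithm uses the sample-and-filter step of Kumar et al. [6] and of [8]. From Barbosa et al. [2] it takes the idea of a growing pool, which each optimal element can enter only once. Our hard instances hide the optimum in the manner of Nemhauser and Wolsey [10], and those of Section 3 build on the instance in [8]. A related lower bound is due to Hajiaghayi, Mittal and Monemizadeh [3], who show that $p$ streaming passes with memory subquadratic in $k$ lose $\Omega(1/p)$. That result does not bound the number of thresholds, since a threshold can be reused over many passes.

**Open question.** With tests only, can randomness improve the ratio at all? We do not know whether two random thresholds can beat $5/9$.

### 1.1 The model

Our algorithm runs in the MapReduce setting of [8]. There are $\sqrt{n/k}$ machines and a central machine $C$, each with room for $O(\sqrt{nk})$ elements. Machine $i$ holds a part $V_i$ of the input. As in [8], we count thresholds under the assumption that $OPT$ is known.

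For the lower bounds, we restrict only the access to $f$. An algorithm may do the following, in any order.

- **Test** whether $f_S(a)\ge\tau$, for any $S\subseteq V$, $a\notin S$ and threshold $\tau$.
- **Collect** any element on $C$.
- **Evaluate** $f$ exactly on any set of collected elements.

It then outputs any set of at most $k$ elements. It *uses $t$ thresholds* if at most $t$ distinct values of $\tau$ occur in each run. The thresholds are *fixed* if these $t$ values are determined by $n$, $k$ and $OPT$. In general they may depend on random bits and on earlier answers. The algorithm of [8] uses fixed thresholds and makes only tests, even on $C$.

We say that a class of algorithms *cannot achieve* a ratio $\rho$ if there are constants $c,c'>0$, depending only on $t$ and $\rho$, with the following property. For infinitely many $k$ and all $n\ge c'k$, every randomized algorithm in the class that collects at most $cn$ elements and makes at most $e^{ck}$ tests and evaluations has expected value below $\rho\cdot OPT$ on some instance.

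## 2 A thresholding algorithm with loss $O(1/t^2)$

We use one helper function. The call $\mathrm{Greedy}(X,G,\tau)$ repeatedly adds to $G$ the element of $X$ with the largest marginal, breaking ties in a fixed order. It stops when $|G|=k$ or when the largest marginal is below $\tau$.

> **Algorithm 1.** Random thresholds, assuming $OPT$ is known.
>
> 1. Set $z_1=0$ and $z_t=1$. Draw $t-2$ independent uniform points from $[0,1]$ and sort them as $z_2,\dots,z_{t-1}$. Set $\tau_\ell=e^{-z_\ell}\,OPT/k$ and $G=P=\emptyset$.
> 2. For each phase $\ell=1,\dots,t$:
>    - The machines send $C$ a fresh sample $S_\ell$, which contains each element independently with probability $\sqrt{k/n}$.
>    - $C$ sets $G\leftarrow\mathrm{Greedy}(P\cup S_\ell,G,\tau_\ell)$, discards the rest of the sample, and broadcasts $G$.
>    - If $|G|<k$, machine $i$ sends the *survivors* $\{a\in V_i:f_G(a)\ge\tau_\ell\}$ to $C$, which adds them to the pool $P$.
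> 3. Return $\mathrm{Greedy}(P,G,\tau_t)$.

Survivors are not accepted on arrival, as they are in [8]. They wait in the pool until the greedy rule chooses them. Each sample can be sent together with the previous survivors, so the algorithm takes $2t+2$ rounds.

**Theorem 1.** *For $t\ge2$, Algorithm 1 returns a set of expected value at least*
$$\Big(1-\frac1e-\frac{0.78}{t(t-1)}\Big)OPT.$$
*With probability at least $1-(t+1)e^{-k/4}$, each machine holds $O(\sqrt{nk})$ elements at all times.*

Scale $f$ so that $OPT=k$, and let $O$ be an optimal set of size $k$. For $z\in(z_{\ell-1},z_\ell]$, let $P(z)$ be the pool at the start of phase $\ell$. Let $G(z)$ be the set that the Greedy call of that phase would return with threshold $e^{-z}$. The sets $G(z)$ and $P(z)$ grow with $z$, and they depend only on the samples and on the random points smaller than $z$.

Say that $o\in O$ is *missed* at $z\in(0,1]$ if
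$$|G(z)|<k,\qquad o\notin P(z),\qquad f_{G(z)}(o)\ge e^{-z}.$$
Let $W_o(z)$ be the measure of the set of points in $(0,z]$ at which $o$ is missed, and let $W_o=W_o(1)$. With fixed thresholds, an element can be missed in every gap between thresholds and never survive a filter. Random thresholds make this unlikely.

**Lemma 2.** *For each $o\in O$ and $0\le w<1$, we have $\Pr[W_o>w]\le(1-w)^{t-2}$.*

*Proof.* This is a case of predictable sampling [4], and we give a direct argument. Fix the samples, and let $M$ be the set of $z$ at which $o$ is missed. It has two properties:

- Whether $z\in M$ is determined by the random points smaller than $z$.
- If a random point lies in $M$, then $M$ contains nothing to its right, because $o$ enters the pool.

We claim that for $b$ independent uniform points in $[0,A]$ and $0\le w<A$, any set with these properties satisfies $\Pr[|M|>w]\le(1-w/A)^b$. We use induction on $b$. The case $b=0$ is trivial.

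Let $E$ be the set of $z$ that would be in $M$ if no point were smaller than $z$. Let $z^*$ be the largest $z\le A$ with $|E\cap[0,z]|\le w$, and put $\phi(z)=A-w-|[0,z]\setminus E|$. Then $\phi(z^*)_+=A-z^*$, where $x_+=\max\{x,0\}$.

The smallest point $z$ has density $b(A-z)^{b-1}/A^b$. Suppose that $z\le z^*$. If $z\in E$, then $|M|\le w$. If $z\notin E$, then $|M|>w$ requires measure more than $w-|E\cap[0,z]|$ to the right of $z$. This is impossible when $\phi(z)\le0$. Otherwise, by induction, it has probability at most $(\phi(z)/(A-z))^{b-1}$. Adding the probability that $z>z^*$ gives
$$A^b\Pr[|M|>w]\le\int_{[0,z^*]\setminus E}b\,\phi(z)^{b-1}\mathbf 1[\phi(z)>0]\,dz+(A-z^*)^b .$$
The integral equals $\phi(0)^b-\phi(z^*)_+^b$, so the right side is $(A-w)^b$. ∎

**Lemma 3.** *Let $G$ be the output and $v=1-f(G)/k$. Then $v\le e^{-1+\eta}$, where*
$$\eta=\frac1k\sum_{o\in O}\big(e^{W_o}-1-W_o\big).$$

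*Proof.* By monotonicity and submodularity, every set $S$ satisfies
$$1-\frac{f(S)}k\le\frac1k\sum_{o\in O}f_S(o).\tag{1}$$
If $|G|<k$, the last filter and the last Greedy call leave all marginals below $1/e$, so $v\le1/e$. We may therefore assume that $|G|=k$ and $v>1/e$.

Put $u(z)=1-f(G(z))/k$, and consider $z$ with $|G(z)|<k$. If $o$ is not missed at $z$, then $f_{G(z)}(o)<e^{-z}$. For $o\in P(z)$, this follows from the stopping rule of Greedy.

If $o$ is missed at $z$, write $f_{G(z)}(o)=e^{-z'}$ with $z'\le z$. We have $z'>0$, since $o$ did not survive the first filter. By submodularity, $o$ is missed throughout $[z',z]$, so $z-z'\le W_o(z)$. Now (1) gives
$$e^zu(z)\le1+\xi(z),\qquad\text{where}\quad\xi(z)=\frac1k\sum_{o\text{ missed at }z}\big(e^{W_o(z)}-1\big).\tag{2}$$
The function $W_o(z)$ grows at unit rate while $o$ is missed and is constant otherwise. Hence $\int_0^1\xi=\eta$.

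Each element of $G$ was added with some marginal $\mu\ge1/e$, and every such $\mu$ satisfies
$$1\le\mu\Big(1+\int_0^1e^z\,\mathbf 1[\mu<e^{-z}]\,dz\Big).$$
An element with $\mu<e^{-z}$ is not in $G(z)$. Summing over $G$ and dividing by $k$, we get
$$1\le(1-v)+\int_0^1e^z\big(u(z)-v\big)\,dz .$$
The integrand is at most $(1-ve^z)_++\xi(z)$. This follows from (2) when $|G(z)|<k$, and otherwise the integrand is zero. Since $\int_0^1(1-ve^z)_+\,dz=\ln(1/v)-(1-v)$, we conclude that $1\le\ln(1/v)+\eta$. ∎

**Lemma 4.** *With probability at least $1-e^{-k/4}$, the final pool has at most $2\sqrt{nk}$ elements.*

*Proof.* We defer the sampling decisions, as in [5]. To perform a greedy step in phase $\ell$, go through the elements of $V$ with marginal at least $\tau_\ell$, in the greedy order. For each element outside $P$, toss its sampling coin for this phase unless it has been tossed already. Select the first element that is in $P$ or shows heads.

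Each head adds an element to $G$, so there are at most $k$ heads over all phases. Each survivor of a phase had its coin tossed in that phase. So if $|P|>2\sqrt{nk}$, the first $\lceil2\sqrt{nk}\rceil$ tosses contain at most $k$ heads. Their expected number of heads is at least $2k$, and the Chernoff bound applies. ∎

*Proof of Theorem 1.* The power series of $\exp(e^w-1-w)$ has nonnegative coefficients and no linear term, and its value at $1$ is below $2.06$. It is therefore at most $1+1.06w^2$ on $[0,1]$. Lemma 2 gives
$$\mathbb E\,W_o^2\le\int_0^12w(1-w)^{t-2}\,dw=\frac2{t(t-1)}.$$
By Lemma 3 and Jensen's inequality,
$$\mathbb E\,v\le\frac1e\Big(1+\frac{2.12}{t(t-1)}\Big)\le\frac1e+\frac{0.78}{t(t-1)}.$$

The central machine holds $G$, the pool and one sample. Each sample exceeds $2\sqrt{nk}$ elements with probability at most $e^{-k/4}$, and Lemma 4 bounds the pool. Broadcasting $G$ sends at most $\sqrt{nk}$ elements. ∎

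**Guessing the optimum.** The proof uses only that some $k$-set has at least the assumed value. So $OPT$ can be guessed as in [8]. We find the best singleton, run $O(\epsilon^{-1}\log k)$ guesses in parallel, and return the best solution. This multiplies the memory by the number of guesses, adds two rounds, and adds $\epsilon$ to the loss.

## 3 Optimality of random thresholds

In this section we show that $t$ thresholds always lose $\Omega(1/t^2)$, and that a central machine does not help fixed thresholds.

From now on, $\delta$ is a small constant whose reciprocal is an integer, and $\kappa$ is a large integer such that $r=\delta\kappa$ is an integer. We put $p=\delta^3/8$. The notation $o(1)$ refers to $k\to\infty$.

### 3.1 Planting an optimum

Elements will have types, one of which is called *top*. We describe a function through its *residual* $U(S)\ge0$, which depends only on the number of elements of each type in $S$ and satisfies $U(\emptyset)=1$. The *decrement* of a type is the drop in $U$ when one element of that type is added.

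**Lemma 5.** *Suppose that*

1. *all decrements are nonnegative and do not increase as $S$ grows;*
2. *the top decrement is at least $U/\kappa$;*
3. *all decrements are at least $\delta U/\kappa$ when $U\ge\delta$.*

*Mark any set of top elements as planted. Then there is a monotone submodular function $g\le1-\delta$ such that:*

- *$g(S)=1-\max\{U(S),\delta\}$ if $S$ has at most $r$ planted elements;*
- *$g(S)=1-\delta$ if $S$ has $\kappa$ planted elements, or if $|S|\ge\kappa/\delta^2$.*

*Proof.* Let $S$ have $z$ planted elements, and obtain $S'$ from $S$ by keeping only $\min\{z,r\}$ of them. Define
$$U^*(S)=U(S')\Big(1-\frac{(z-r)_+}\kappa\Big)_+,\qquad g=1-\max\{U^*,\delta\}.$$

For an unplanted element, the decrement of $U^*$ is a product of two nonnegative, nonincreasing factors. For a planted element, it is the top decrement of $U$ if $z<r$, it is $U(S')/\kappa$ if $r\le z<r+\kappa$, and it is zero afterwards. This is nonincreasing in $S$, with condition 2 covering the step from $z=r-1$ to $z=r$. So $1-U^*$ is monotone submodular, and so is its truncation $g$.

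If $z=\kappa$, then $U^*\le r/\kappa=\delta$. Finally, while $U^*>\delta$, every added element lowers $U^*$ by at least $\delta^2/\kappa$. ∎

### 3.2 Hiding the top elements

A *rounding* is a nondecreasing map $H:[0,1]\to[0,1]$ with $H(u)\le u$ everywhere and $H(u)=u$ for $u\le3\delta$. Given $H$, put
$$q=1-1/\kappa,\qquad u_0=1,\qquad u_{x+1}=u_x-H(u_x)/\kappa .$$
There are two types, *decoy* and top. A set with $x$ decoys and $y$ top elements has residual $U=u_xq^y$. The two decrements are $H(u_x)q^y/\kappa$ and $u_xq^y/\kappa$, so the conditions of Lemma 5 hold.

We say that a number $\sigma$ *exposes* $H$ if $H(u)\ne u$ for some $u$ with $|u-\sigma|\le\delta$.

**Lemma 6.** *Suppose that $\sigma$ does not expose $H$, and that $S\cup\{a\}$ has at most $r$ top elements. Consider the test of whether the marginal of $a$ with respect to $S$, under $1-\max\{U,\delta\}$, is at least $\sigma/\kappa$. Its answer does not change if all elements are replaced by decoys.*

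*Proof.* We may assume $\sigma>0$. Let $S$ have $x$ decoys and $y$ top elements. If $u_x\le3\delta$, then $u_{x+i}=u_xq^i$ for all $i$, and the replacement changes neither residual.

Otherwise all the residuals involved exceed $3\delta-(r+1)/\kappa\ge\delta$, so the truncation plays no role. The marginal, multiplied by $\kappa$, is $u_xq^y$ or $H(u_x)q^y$ before the replacement and $H(u_{x+y})$ after it. Note that $q^y\ge1-\delta$ and $u_{x+y}\ge u_x-\delta$. There are three cases.

- If $u_x<\sigma$, all three numbers are below $\sigma$.
- If $\sigma\le u_x\le\sigma+\delta$, then $H$ fixes $u_x,\dots,u_{x+y}$, and the three numbers are equal.
- If $u_x>\sigma+\delta$, then $H(u_x)\ge\sigma+\delta$ and $H(u_{x+y})\ge H(\sigma)=\sigma$. All three numbers are at least $\sigma$. ∎

Now take roundings $H_1,\dots,H_L$ with $L\le1/\delta^2$. Let $k=L\kappa$ and $n\ge2k/p^2$, and split $V$ as evenly as possible into blocks $B_1,\dots,B_L$. Each element is independently top with probability $2k/(pn)\le p$. Each top element is independently planted with probability $p$. Let $g_j$ be the function on $B_j$ that Lemma 5 gives for $H_j$, and set
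$$f(S)=\frac1L\sum_{j=1}^Lg_j(S\cap B_j).$$
Each block has about $2\kappa$ planted elements in expectation. So with probability $1-o(1)$ each block has at least $\kappa$, and then $OPT=1-\delta$. This is the value that we give to the algorithm.

Block $j$ becomes *exposed* when the algorithm uses a threshold $\tau$ such that $k\tau$ exposes $H_j$.

**Lemma 7.** *There is a constant $c=c(\delta,L)>0$ with the following property. Suppose that an algorithm collects at most $cn$ elements, makes at most $e^{ck}$ tests and evaluations, and outputs $T$. Put*
$$v_j=\min\{1,\;1-g_j(T\cap B_j)+2\delta\}.$$
*Then with probability $1-o(1)$,*
$$\frac{|T\cap B_j|}\kappa\ge\ln\frac1{v_j}\ \text{ for all }j,\qquad\frac{|T\cap B_j|}\kappa\ge\int_{v_j}^1\frac{du}{H_j(u)}\ \text{ for all unexposed }j.$$

*Proof.* We run the algorithm against a simulated oracle, and stop it if it would exceed any of its limits. The type of an element is *disclosed* when the element is collected or its block is exposed. The simulated oracle first makes any disclosures caused by the current query. It then answers as if all undisclosed elements were decoys and no element were planted.

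Given the simulated run so far, the undisclosed types and the planting coins still have their original, independent distributions. Consider a set $X$ that is evaluated, is output, or occurs as $S\cup\{a\}$ in a test. Consider a block with $|X\cap B_j|\le\kappa/\delta^2$; for the output, every block qualifies. The expected number of planted elements in $X\cap B_j$ is at most $r/8$, and so is the expected number of undisclosed top elements. If $c\le\delta p/(16L)$, the same bound holds for the total number of top elements first disclosed by collection.

Each of these counts exceeds $r/2$ with probability at most $(e/4)^{r/2}$. For small enough $c$, a union bound shows that with probability $1-o(1)$ none of them does.

In that event, every simulated answer is correct:

- A block that contributes at least $\kappa/\delta^2$ elements has value $1-\delta$ under both oracles. In any other block there are too few planted elements to matter.
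- An evaluation involves only disclosed elements.
- A test of $a$ depends only on the block of $a$. If that block is exposed, all its types are disclosed. If not, $X\cap B_j$ has at most $r$ top elements, and by Lemma 6 both oracles give the answer for decoys.

So the real run coincides with the simulated one. Write $N=|T\cap B_j|$. In every block $1-g_j\ge q^N$, because $u_x\ge q^x$. In an unexposed block $1-g_j\ge u_Nq^r\ge u_N-\delta$. Each step of the sequence $u_x$ has length at most $1/\kappa\le\delta$, so for any rounding $H$,
$$\frac N\kappa=\sum_{x<N}\frac{u_x-u_{x+1}}{H(u_x)}\ge\int_{\min\{1,\,u_N+\delta\}}^1\frac{du}{H(u)}.$$
Taking $H$ to be the identity gives the first claim, and taking $H=H_j$ gives the second. ∎

Let $\bar v$ be the average of the $v_j$. The ratio obtained by the algorithm is at most
$$\frac{1+2\delta-\bar v}{1-\delta}.\tag{3}$$
Thus a lower bound on $\bar v$ that holds with probability $1-o(1)$ bounds the expected ratio on some fixed instance, up to $o(1)$.

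### 3.3 Two lower bounds

**Theorem 8.** *Algorithms that use $t$ thresholds, however chosen, cannot achieve the ratio $1-\frac1e-\frac1{300t^2}$.*

*Proof.* Let $L=2t$, $w=\frac1{4t}-3\delta$ and $\alpha_j=\frac12+\frac{j-1}{4t}$. Let $H_j$ equal $\alpha_j$ on the interval $[\alpha_j,\alpha_j+w]$ and be the identity elsewhere. These intervals are $3\delta$ apart, so each threshold exposes at most one block. At least half of the blocks remain unexposed.

Put $s_j=|T\cap B_j|/\kappa$ and $\psi(v)=v+\frac1e\ln\frac1v$. The minimum of $\psi$ is $\psi(1/e)=2/e$. By Lemma 7, every block satisfies $v_j+s_j/e\ge\psi(v_j)\ge2/e$. We claim that an unexposed block satisfies
$$v_j+\frac{s_j}e\ge\frac2e+\frac{w^2}{3e}.$$
If $v_j>1/2$, this holds because $\psi(v_j)>\psi(1/2)>2/e+0.019$ and $w\le1/4$. If $v_j\le1/2$, put $\beta=w/\alpha_j\in[w,1/2]$. Then Lemma 7 gives
$$s_j\ge\ln\frac1{v_j}+\beta-\ln(1+\beta)\ge\ln\frac1{v_j}+\frac{w^2}3,$$
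which proves the claim.

The average of the $s_j$ is at most $1$, so $\bar v\ge\frac1e+\frac{w^2}{6e}$. As $\delta\to0$, the resulting bound on (3) tends to $1-\frac1e-\frac1{96et^2}$, and $96e<300$. ∎

Algorithm 1 makes polynomially many queries, and with high probability it collects $O(t\sqrt{nk})$ elements in total. For $n=k^2$, say, these are within the limits of the theorem. Its loss is therefore optimal up to a constant factor.

The same lemma extends the optimality theorem of [8] from one algorithm to all algorithms with fixed thresholds.

**Theorem 9.** *Algorithms that use $t$ fixed thresholds cannot achieve any ratio greater than $1-(\frac t{t+1})^t$.*

*Proof.* Let $L=1$ and $\sigma_\ell=k\tau_\ell$. Let $H(u)$ be the largest point not exceeding $u$ in the set $[0,3\delta]\cup\bigcup_\ell[\sigma_\ell-\delta,\sigma_\ell+\delta]$. No threshold exposes $H$, so Lemma 7 gives $\int_v^1du/H(u)\le1$ for $v=v_1$. By (3), it suffices to show that $v+7\delta\ge(\frac t{t+1})^t$.

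Put $c_0=v+4\delta$. We may assume $c_0<1$. Some point $\sigma_\ell-\delta$ is at most $c_0$, since otherwise $H\le3\delta$ on $[v,c_0]$ and the integral exceeds $1$. The remaining such points divide $[c_0,1]$ into at most $t$ intervals. So there are $c_0\le c_1\le\dots\le c_t=1$ with $H\le c_{i-1}+3\delta$ on $[c_{i-1},c_i)$. As in [8], we finish with the AM–GM inequality:
$$1\ge\sum_{i=1}^t\Big(\frac{c_i+3\delta}{c_{i-1}+3\delta}-1\Big)\ge t\big((v+7\delta)^{-1/t}-1\big).\qquad∎$$

## 4 Necessity of exact evaluations

It remains to show that randomness alone does not improve the rate.

**Theorem 10.** *There is an absolute constant $\gamma_0>0$ such that algorithms that make only tests and use $t$ thresholds, however chosen, cannot achieve the ratio $1-\frac1e-\frac{\gamma_0}t$.*

In Theorem 8, each hidden interval costs $\Theta(1/t^2)$, and these costs are averaged over the blocks. Here we need them to add up. We use a single block, with $\kappa=k$, and give each element $L=\Theta(t)$ flags, numbered $0,\dots,L-1$. An algorithm that does not know who carries flag $j$ will pay $\Theta(1/L^2)$. The difficulty is to ensure that each threshold reveals only $O(1)$ flags, even in tests built from flags that are already known.

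The type of an element is its flag vector $b\in\{0,1\}^L$. The top type $\top$ has all flags. Put $m=k/L$, and represent a set $S$ by the point $(s,y)$, where $s=|S|/m$ and $my_j$ is the number of elements of $S$ with flag $j$. Adding an element of type $b$ moves this point by $(1,b)/m$.

We write $\partial_b$ for the derivative in direction $(1,b)$. All derivatives below are taken in these directions, and all constants in $O(\cdot)$ are absolute. The function $\Lambda$ in the next lemma measures how many payments have been made.

**Lemma 11.** *There is an absolute constant $K$ such that, for every $L$, there are smooth functions $\Lambda$ and $D$ on $\{s\ge0,\ y\ge0\}$ with the following properties.*

*(a) We have $0\le\Lambda\le L$, and $\Lambda=0$ at the origin. The first derivatives of $\Lambda$ are $O(L)$. The second derivatives of $\Lambda$ and the first derivatives of $D$ are $O(1)$.*

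*(b) We have $\partial_\top\Lambda\le0$, and $|\partial_b\Lambda|\le D+O(1)$ for every $b$.*

*(c) Moving $y_j$ within $[0,1/4]$ does not change $D$. It changes $\Lambda$ only if $0\le s-j\le2$ and $D\le K+1$.*

*(d) If $s=L$, then $\Lambda\ge|\{j:y_j\le1/4\}|-K$.*

*Proof.* Fix a smooth nondecreasing function $\lambda$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\omega(\rho)=1-\lambda(4\rho-1)$, which is $1$ for $\rho\le1/4$ and $0$ for $\rho\ge1/2$. With $d_j=s-j$ and $\rho_j=y_j/(d_j+2)$, define
$$A_j=\lambda(d_j)\,\omega(\rho_j),\qquad \tilde A_j=\lambda(d_j-y_j)\,\omega(\rho_j).$$
Both are taken to be zero when $d_j\le0$. The term $A_j$ ignores a few copies of flag $j$, while $\tilde A_j$ never grows when top elements are added. We interpolate between the two by setting
$$A=\sum_jA_j,\qquad E=\sum_j(A_j-\tilde A_j),\qquad D=-\partial_\top A,$$
$$\theta=1-\lambda(D-K),\qquad\Lambda=A-\theta E.$$

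(a) Since $0\le E\le A\le L$, we have $0\le\Lambda\le L$, and all terms vanish at the origin. Term $j$ is supported on the region where $d_j\ge0$ and $\rho_j\le1/2$. There $\partial_b\rho_j=(b_j-\rho_j)/(d_j+2)$, so for $i\le3$ the $i$-th derivatives of $A_j$ are $O((d_j+2)^{-i})$. Summing over $j$, the first derivatives of $A$ are $O(L)$, and its second and third derivatives are $O(1)$. Hence the first two derivatives of $D$ and of $\theta$ are $O(1)$, with bounds that do not depend on $K$.

If $d_j>4$ and $\rho_j\le1/2$, then $d_j-y_j>1$, so $A_j=\tilde A_j$. Thus only $O(1)$ terms contribute to $E$ near any point. It follows that $\theta E$ and its first two derivatives are bounded in absolute value by a constant that does not depend on $K$ or $L$. We take $K$ to be this constant. This proves (a).

(b) Where $D<K$, we have $\Lambda=\sum_j\tilde A_j$ in a neighborhood, and
$$\partial_\top\tilde A_j=\lambda(d_j-y_j)\,\omega'(\rho_j)\,\frac{1-\rho_j}{d_j+2}\le0.$$
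Where $D\ge K$, we have $\partial_\top\Lambda\le-D+K\le0$. For the second claim, write
$$\partial_bA=\sum_j\lambda'(d_j)\,\omega(\rho_j)-\sum_j\lambda(d_j)\,|\omega'(\rho_j)|\,\frac{b_j-\rho_j}{d_j+2}.$$
The first sum is $O(1)$. Each nonzero term of the second sum has $\rho_j\le1/2$, and hence $|b_j-\rho_j|\le1-\rho_j$. So the absolute value of the second sum is at most its value for $b=\top$, which is $D+O(1)$.

(c) If $y_j\le1/4$, then $A_j=\lambda(d_j)$ in a neighborhood. So $A$, $D$ and $\theta$ do not depend on $y_j$ in this range. The function $\Lambda$ depends on $y_j$ only through $\theta\cdot\lambda(d_j-y_j)$, which can vary only if $\theta>0$ and $0\le d_j\le2$.

(d) At $s=L$, every $j$ with $y_j\le1/4$ has $A_j=1$, and $\theta E\le K$. ∎

Let $L\ge2$ and $\delta\le\min\{1/(4L),e^{-4}\}$. For a small absolute constant $\gamma>0$, define the residual
$$U=e^{-h},\qquad h=\frac{(1+\delta)s}L-\frac{\gamma\Lambda}{L^2}.$$
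By (a), we can choose $\gamma$ so that $\frac1{2L}\le\partial_bh\le\frac2L$ and
$$\partial_b\partial_{b'}U=U\Big(\partial_bh\,\partial_{b'}h+\frac\gamma{L^2}\,\partial_b\partial_{b'}\Lambda\Big)\ge0$$
for all $b$ and $b'$. So the decrements are nonnegative and nonincreasing. Every element raises $h$ by at least $1/(2k)$, and by (b) a top element raises it by at least $(1+\delta)/k$. Hence the conditions of Lemma 5 hold for large $k$.

We say that a threshold $\tau>0$ *exposes flag $j$* if $|L\ln(k\tau)+j|\le K'$, where $K'$ is a sufficiently large absolute constant. A threshold $\tau\le0$ exposes nothing. Each threshold exposes at most $2K'+1$ flags.

**Lemma 12.** *Suppose that $\tau$ does not expose flag $j$, and that at most $r$ elements of $S\cup\{a\}$ carry this flag. Then removing the flag from these elements does not change the answer to the test $(S,a,\tau)$ for the function $1-\max\{U,\delta\}$.*

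*Proof.* We have $y_j\le r/m=\delta L\le1/4$ at both $S$ and $S\cup\{a\}$. If the removal changes $\Lambda$ at neither point, there is nothing to prove.

Otherwise, by (c), one of the two points has $0\le s-j\le2$ and $D\le K+1$, both before and after the removal. By (a) and (b), we then have $|\partial_b\Lambda|=O(1)$ along the whole segment from $S$ to $S\cup\{a\}$, again both before and after. On these segments $s\le L+2$, so $U\ge e^{-3}>\delta$ and the truncation plays no role.

Let $b$ be the type of $a$. The marginal of $a$, multiplied by $k$, is the average over the segment of
$$L\,U\,\partial_bh=U\Big(1+\delta-\frac\gamma L\,\partial_b\Lambda\Big)=\exp\Big(\frac{-j+O(1)}L\Big).$$
Take $K'$ to exceed the constant in this $O(1)$. Then the marginals before and after the removal lie on the same side of $\tau$. ∎

*Proof of Theorem 10.* Let $L=\lceil\max\{2(2K'+1)t,\,4K\}\rceil$ and $n\ge2k/p^L$. Give each element each flag independently with probability $p$. Plant all the top elements, and let $f$ be the function from Lemma 5. With probability $1-o(1)$ there are at least $k$ planted elements, and then $OPT=1-\delta$. We may assume that the algorithm outputs exactly $k$ elements.

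We again use a simulated oracle, and stop the algorithm if it would exceed its limits. On a test with threshold $\tau$, the oracle discloses, for all elements, the flags that $\tau$ exposes. It then answers according to $1-\max\{U,\delta\}$, with all undisclosed flags removed. At least $L/2$ flags are never disclosed.

Given the simulated run so far, the undisclosed flags are still independent. So a tested set $S\cup\{a\}$ or an output set of size at most $k/\delta^2$ has more than $r$ carriers of a given undisclosed flag with probability at most $(e/4)^{r/2}$. For small enough $c$, with probability $1-o(1)$ this happens for none of these sets and flags. These sets then also have at most $r$ planted elements, because a planted element carries every flag.

In that event, we remove the undisclosed flags one at a time and apply Lemma 12. This shows that the simulated answers on these sets are correct. On larger sets, the marginal is zero under both oracles. So the real run coincides with the simulated one.

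By (d), the output has $\Lambda\ge L/2-K\ge L/4$. Its value is therefore at most
$$1-\exp\Big(-1-\delta+\frac\gamma{4L}\Big).$$
For small $\delta$ and large $k$, the expected ratio is below $1-\frac1e-\frac\gamma{5eL}$. Since $L=O(t)$, the theorem follows. ∎

## A Auxiliary results

**Theorem 13 (Chernoff bounds).** *Let $X$ be a sum of independent indicator variables.*

- *If $\mathbb EX\ge\mu$ and $0<\beta<1$, then $\Pr[X\le(1-\beta)\mu]\le e^{-\beta^2\mu/2}$.*
- *If $\mathbb EX\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$ and $\Pr[X\ge4\mu]\le(e/4)^{4\mu}$.*
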